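# Nonlinear Meta-learning Beyond Saturation: The Minimax Rate for Any Number of Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A central question in the theory of meta-learning is how the error in a shared representation scales with the number $N$ of tasks, each having $n$ samples. For representations given by an $s$-dimensional subspace of a reproducing kernel Hilbert space, Meunier, Li, Gretton and Kpotufe obtained a rate that stops improving once $N$ exceeds a power of $n$, and asked for a lower bound. We determine the minimax rate, up to logarithmic factors, for every $N$ and all values of their smoothness parameters $r,p,\alpha$. Up to $N_0=n^{(2r+1+p)/\alpha-1}$ tasks, it is the rate of regression on $nN$ samples. Past $N_0$ the error keeps falling, but the exponent of $N$ becomes $\min\{r/(2r+2),1/6\}$. A polynomial-time estimator attains this rate, even when $n$ is a large constant and the input distributions of the tasks are unrelated. We add one assumption, automatic for $s=1$: the shared features are not degenerate within tasks. Without it, we prove that the exponent deteriorates with $s$, and that no method avoids saturation when $s$ is of order $\log N$.

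## 1 Introduction

Meta-learning uses many related tasks to find a representation in which a new task is easy. In regression, a standard model places all regression functions in one unknown $s$-dimensional space $\mathcal H_s$. A learner who knows $\mathcal H_s$ solves a new task at the parametric rate. What matters, then, is how well $\mathcal H_s$ can be learned from $N$ source tasks with $n$ samples each.

Meunier et al. (2023) studied this problem when $\mathcal H_s$ lies in a reproducing kernel Hilbert space (RKHS). Each task has its own input distribution. Each satisfies, on its own, the usual conditions of kernel regression: a source condition of order $r$, eigenvalue decay of order $1/p$, and an embedding condition of order $\alpha$. Their estimator aggregates under-regularized ridge estimates. Since aggregation does not reduce bias, their bound *saturates* as $N$ grows, at $n^{-r/\alpha}$ for $r\le1/2$ and at $n^{-r/(1+p)}$ for $r>1/2$. They ask for a lower bound in terms of $(N,n,s,p,r,\alpha)$, and for better rates when $N\gtrsim e^n$.

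Behind both questions is whether additional tasks can make up for having few samples per task. We show that they can, and find the exact exponent. Put $\bar r=\min\{r,1/2\}$, $N_0=n^{(2r+1+p)/\alpha-1}$, and

$$
\varepsilon_{n,N}=\begin{cases}(nN)^{-\frac{r}{2r+1+p}}, & N\le N_0,\\[1mm] n^{-\frac r\alpha}\,(N/N_0)^{-\frac{\bar r}{2\bar r+2}}, & N\ge N_0.\end{cases}\tag{1}
$$

When the shared features are nondegenerate within tasks, $\varepsilon_{n,N}$ is the minimax rate for estimating $\mathcal H_s$, up to logarithms (Theorems 1 and 2). In particular, $\alpha$ enters the minimax rate, although it plays no role in well-specified single-task regression.

The nondegeneracy condition cannot be dropped. Without it, the exponent of $N$ is at most $r/(2r+1+\alpha(s-1))$, and for $s\asymp\log N$ the minimax rate saturates at $n^{-r/\alpha}$ (Theorem 3).

The main difficulty lies in the regime $N>N_0$. For the upper bound, we must recover components of the regression functions that no single task resolves, and do so without comparing the input distributions. For the lower bound, the source condition forces each input distribution to have variance along the direction we wish to hide, so the unlabeled inputs could reveal it. We construct distributions that have this variance although their samples carry almost no information about the direction.

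### Related Work

For *linear representations*, rates were given by Kong et al. (2020), Du et al. (2021) and Tripuraneni et al. (2021), and sharpened by Niu et al. (2024) and Cai et al. (2026). The last two works also find a rate with two phases. There the designs are well conditioned, and both phases decay as $N^{-1/2}$. The transition in (1) has a different cause, namely task-specific covariances with decaying spectra.

For *nonlinear representations*, Du et al. (2021) assume a common input distribution, and Zhang et al. (2024) assume that the sources cover the target. Aliakbarpour et al. (2024) treat halfspaces without distributional assumptions, using a number of tasks exponential in the representation dimension. The closest work is Meunier et al. (2023), whose model and loss we adopt.

The first branch of (1) is the RKHS-norm regression rate (Blanchard and Mücke, 2018; Fischer and Steinwart, 2020), and its lower bound is standard. We also borrow several devices. Products of independent within-task estimates appear in Kong et al. (2020). Agarwal et al. (2017) invert an operator by a Neumann series with fresh samples, and Lin et al. (2020) use preconditioned iterations in distributed kernel regression. The lifting of a power series to a linear model follows Shalev-Shwartz et al. (2011). Our hiding construction is in the spirit of moment-matching lower bounds (Wu and Yang, 2016).

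## 2 Background & Notations

**Function spaces and operators.** $\mathcal H$ is a separable RKHS on $\mathcal X$ with measurable feature map $\phi$, normalized so that $\|\phi(x)\|\le1$. We write $g\otimes f=\langle f,\cdot\rangle g$. For operators, $\|\cdot\|$ and $\|\cdot\|_{HS}$ are the operator and Hilbert–Schmidt norms. Negative powers of a positive semidefinite operator act on the orthogonal complement of its null space.

**Further notations.** Throughout, $n\ge8$, $N\ge s$ and $L=\log(nN)$. The positive constants $c,C$ may change between lines and never depend on $n$ or $N$.

## 3 Nonlinear Meta-learning

### 3.1 Population Set-up

Task $i\in[N]$ is a distribution $\mu_i$ on $\mathcal X\times[-1,1]$, with regression function $f_i$ and covariance operator $\Sigma_i=\mathbb E_{\mu_i}[\phi(X)\otimes\phi(X)]$. We observe $n$ independent pairs from each task, independently across tasks.

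**Assumption 1 (Shared subspace and richness).** All $f_i$ lie in an $s$-dimensional subspace $\mathcal H_s\subset\mathcal H$ with orthogonal projection $P$. For some $\gamma\in(0,1]$, $C_N:=\frac1N\sum_if_i\otimes f_i\succeq\gamma P$.

An estimator returns an $s$-dimensional subspace $\hat{\mathcal H}_s$ with projection $\hat P$. Its loss is $\|\hat P_\perp P\|=\|\hat P-P\|$, where $\hat P_\perp=I-\hat P$.

**Remark 1.** This loss bounds the $L_2(\mu_T)$ distance from $f_T$ to $\hat{\mathcal H}_s$, simultaneously for all targets with $f_T\in\mathcal H_s$ and $\|f_T\|\le1$. For the linear kernel on the unit ball it equals the largest such distance: take a point mass at $\hat P_\perp f_T/\|\hat P_\perp f_T\|$.

### 3.2 Learning Set-up

The procedure is given $s$, $\gamma$ and the parameters of Section 4.1. The proofs fix a large constant $C_0$ and a small constant $\delta_0$. Cut each task's sample into four parts of size $\lfloor n/4\rfloor$. For any batch, $\hat\Sigma$ and $\hat c$ denote its averages of $\phi(x)\otimes\phi(x)$ and $y\phi(x)$.

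**Step 1: pilot estimates.** On the first part, compute $\tilde f_i=(\hat\Sigma+n^{-1/4})^{-1}\hat c$. Let the columns of $V:\mathbb R^s\to\mathcal H$ be the top $s$ orthonormal eigenvectors of $\frac1N\sum_i\tilde f_i\otimes\tilde f_i$.

**Step 2: debiased task statistics.** This step uses the second part. Set

$$t_*=\min\{1,(C_0L^2/n)^{1/\alpha}\},\qquad t=\max\{t_*,(nN)^{-1/(2r+1+p)}\}.$$

If $t=1$, put $A_i=\Sigma_i$ and $(\hat A_i,\hat b_i)=(\hat\Sigma,\hat c)$.

If $t<1$, put $A_i=\Sigma_i(\Sigma_i+t)^{-1}$. Form $M=(\hat\Sigma+t)^{-1}$ on half of the part, and cut the other half into $T=\lceil(4+2/\alpha)L\rceil$ equal batches. Run

$$z_0=0,\qquad z_j=z_{j-1}+M\big(\hat c_j-(\hat\Sigma_j+t)z_{j-1}\big),\tag{2}$$

and put $\hat b_i=z_T$. The same recursion with $\hat\Sigma_j$ in place of $\hat c_j$ defines $\hat A_i$. The pair $(\hat A_i,\hat b_i)$ is almost unbiased for $(A_i,A_if_i)$.

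**Step 3: few tasks.** If $N\le N_0$, return the span of the top $s$ left singular vectors of $\hat C=\frac1N\sum_i\hat b_i\otimes\tilde f_i$.

**Step 4: many tasks.** If $N>N_0$, we seek $\mathcal H_s$ in the form $\operatorname{ran}(V+\Theta)$, where $\Theta\in\mathcal E:=HS(\mathbb R^s,\mathcal H)$ and $V^*\Theta=0$. On the third part of task $i$, let $G=V^*\hat\Sigma V$ and

$$\chi_i=\mathbf 1\{G\succeq\tfrac\gamma2I\},\qquad Q_i=\hat\Sigma VG^{-1},\qquad\beta_i=G^{-1}V^*\hat c,$$

with $Q_i=0$ and $\beta_i=0$ if $\chi_i=0$. Both $\|Q_i\|_{HS}$ and $\|\beta_i\|$ are at most $2/\gamma$.

Given $\Theta$, we estimate $f_i$ by $(V+\Theta)(I+Q_i^*\Theta)^{-1}\beta_i$. To make this expression linear, let $\rho=\gamma/4$ and

$$\mathcal F=\bigoplus_{k\ge0}\mathcal E^{\otimes k}\otimes\mathbb R^s,\qquad\psi_i=\bigoplus_{k\ge0}(-\rho Q_i)^{\otimes k}\otimes\beta_i,\qquad\|\psi_i\|\le2\|\beta_i\|.$$

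For $\|\Theta\|_{HS}<\rho$, define $\Omega(\Theta)\in HS(\mathcal F,\mathcal H)$ by

$$\Omega(\Theta)[B_1\otimes\dots\otimes B_k\otimes\beta]=\rho^{-k}\,\Theta B_1^*\Theta\cdots B_k^*\Theta\beta .$$

Then $\Omega(\Theta)\psi_i=\Theta(I+Q_i^*\Theta)^{-1}\beta_i$. The estimate of $f_i$ above is therefore the value at $\Omega(\Theta)$ of the affine map

$$F_i(\Omega)=V\beta_i+(I-VQ_i^*)\Omega\psi_i .$$

The fourth part gives an independent copy $(\chi_i',F_i')$. With $u=(N_0/N)^{1/(2\bar r+2)}$, define the quadratic function

$$\hat{\mathcal L}(\Omega)=\frac1N\sum_i\chi_i\chi_i'\Big[\langle F_i(\Omega),(\hat A_i+u)F_i'(\Omega)\rangle-(1+u)\langle F_i(\Omega)+F_i'(\Omega),\hat b_i\rangle\Big].$$

Write $\Omega=(\Omega_0,\Omega_+)$ for the blocks $k=0$ and $k\ge1$. Starting from $\Theta_0=0$, solve

$$\min_{\Omega\in HS(\mathcal F,\mathcal H),\ V^*\Omega=0}\ \hat{\mathcal L}(\Omega)+u\|\Omega_+-\Omega_+(\Theta_j)\|_{HS}^2,\tag{3}$$

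and let $\Theta_{j+1}$ be the projection of the minimizer's block $\Omega_0$ onto $\{\|\Theta\|_{HS}\le\delta_0\}$. Return $\operatorname{ran}(V+\Theta_{\lceil2L\rceil})$. If some problem (3) has no unique minimizer, return $\operatorname{ran}V$.

### 3.3 Instantiation in Data Space

Steps 1–3 take place in the span $\mathcal S$ of the observed features and the columns of $V$. Coordinates on $\mathcal S$ come from the Gram matrix.

Inductively, $\Theta_j$ has range in $\mathcal S$. Indeed, (3) is then unchanged by reversing the sign of the part of $\Omega$ with range in $\mathcal S^\perp$, so that part vanishes at a unique minimizer. Moreover, $\hat{\mathcal L}$ depends on $\Omega_+$ only through its values at the $2N$ vectors $\psi_{i,+},\psi'_{i,+}$. At the minimizer, $\Omega_+-\Omega_+(\Theta_j)$ therefore vanishes on their orthogonal complement. The required inner products follow from

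$$\langle\psi_i,\psi_j\rangle=\frac{\langle\beta_i,\beta_j\rangle}{1-\rho^2\langle Q_i,Q_j\rangle_{HS}}.$$

Each problem (3) thus reduces to a linear system of size $O(nN^2)$, and the estimator uses polynomially many arithmetic operations.

## 4 Main Results

### 4.1 Regularity Assumptions

Fix $0<p\le\alpha\le1$, $r\in(0,1]$ and $R\ge1$. The next three conditions are those of Meunier et al. (2023), imposed on every source task.

**Assumption 2.** The eigenvalues of $\Sigma_i$ satisfy $\lambda_j(\Sigma_i)\le Rj^{-1/p}$.

**Assumption 3.** $\|\Sigma_i^{(\alpha-1)/2}\phi(x)\|^2\le R$ for $\mu_i$-almost every $x$.

**Assumption 4.** $f_i=\Sigma_i^rg_i$ with $\|g_i\|\le R$.

Our additional condition asks that the tasks on which the shared features are nondegenerate be rich.

**Assumption 5 (Nondegeneracy).** With $\mathcal I=\{i:P\Sigma_iP\succeq\gamma P\}$, we have $\frac1N\sum_{i\in\mathcal I}f_i\otimes f_i\succeq\gamma P$.

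**Remark 2.** Assumption 5 concerns only $s\times s$ matrices and allows disjoint supports. For $s=1$ it follows from the other assumptions, with a smaller $\gamma$. To see this, let the unit vector $e$ span $\mathcal H_s$. Assumption 4 and Jensen's inequality give $|\langle f_i,e\rangle|\le R\langle e,\Sigma_ie\rangle^{\bar r}$. So the tasks with $\langle f_i,e\rangle^2\ge\gamma/2$ are nondegenerate, and they contribute at least $\gamma/2$ to $C_N$.

Let $\mathcal P$ be the class of instances satisfying Assumptions 1–4, and $\mathcal P^+$ the subclass also satisfying Assumption 5. For a given kernel, the minimax error of a class is the infimum of all $\varepsilon$ such that some estimator has loss at most $\varepsilon$, with probability at least $3/4$, on every instance. We write $\mathcal R(\cdot)$ for its supremum over kernels. Our upper bounds hold for every kernel, and our lower bounds use the linear kernel on the unit ball of $\ell_2$.

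### 4.2 Main Theorems

**Theorem 1 (Upper bound).** *Let $\eta\in(0,1)$. There are $C,n_0$, depending only on $(s,p,\alpha,r,R,\gamma,\eta)$, such that for all $n\ge n_0$, all $N$ and every instance in $\mathcal P^+$, the estimator of Section 3.2 satisfies*

$$\|\hat P_\perp P\|\le CL^{2/\alpha}\,\varepsilon_{n,N}$$

*with probability at least $1-\eta$.*

For the lower bounds, put $\gamma_s=(4s)^{-2/p}/(16s)$.

**Theorem 2 (Lower bound).** *There are $c,C$, depending only on $(p,\alpha,r)$, such that for all $s,n,N$ and $\gamma\le\gamma_s$,*

$$\mathcal R(\mathcal P)\ge\mathcal R(\mathcal P^+)\ge c\,(sL)^{-C}\,\varepsilon_{n,N}.$$

Thus (1) is the minimax rate over $\mathcal P^+$. For $s=1$ it is also the minimax rate over $\mathcal P$.

**Remark 3 (Very many tasks).** Theorem 1 places no upper limit on $N$, so it covers $N\gtrsim e^n$. For fixed $n\ge n_0$, the minimax error is $N^{-\min\{r/(2r+2),\,1/6\}}$ up to logarithms. Smoothness beyond $r=1/2$ improves the exponent of $N$ before $N_0$, but not after it.

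**Theorem 3 (Degenerate tasks).** *There are $c,C$, depending only on $(p,\alpha,r,R)$, such that:*

*(a) if $s\ge2$ and $\gamma\le\gamma_s$, then*
$$\mathcal R(\mathcal P)\ge c\,s^{-C}\,(n^sN)^{-\frac{r}{2r+1+\alpha(s-1)}};$$

*(b) for all $s$ and $\gamma$,*
$$\mathcal R(\mathcal P)\le C(L/\gamma)^C\big((nN)^{-\frac r{2r+1+p}}+n^{-\frac r\alpha}\big).$$

*In particular, suppose that $s\ge\max\{2,\log N\}$, that $\gamma\le\gamma_s$, and that $1/\gamma$ is at most a fixed power of $L$. Then $\mathcal R(\mathcal P)$ equals $(nN)^{-r/(2r+1+p)}+n^{-r/\alpha}$ up to logarithmic factors.*

**Regimes of Gain.** Meunier et al. (2023, Table 1) reach the parametric target rate when $\alpha/2\le r\le1/2$ or $r\ge(1+p)/2$. Over $\mathcal P^+$ it is attainable for every $r>0$.

**Corollary 1.** *Fix the parameters of Theorem 1, let $n\ge n_0$, and put*

$$a_*=\max\Big\{\frac{1+p}{2r},\ \frac1r-\frac{1-p}\alpha\Big\}.$$

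*Consider a target task with $f_T\in\mathcal H_s$, $\|f_T\|\le R$, labels in $[-1,1]$ and $n$ samples. If $N\ge n^{a_*}\log^Cn$, ridge regression in $\hat{\mathcal H}_s$ has $L_2(\mu_T)$ error at most $C\sqrt{s/n}$ with probability at least $1-2\eta$. Conversely, if $\gamma\le\gamma_s$, then $\mathcal R(\mathcal P^+)\le n^{-1/2}$ requires $N\ge n^{a_*}\log^{-C}n$.*

The converse concerns the representation error. We claim no lower bound for a single target fixed in advance.

## 5 Analysis Outline

**Upper bound.** A single task resolves the spectrum of $\Sigma_i$ down to about $t=n^{-1/\alpha}$. It yields an almost unbiased estimate of $A_if_i$ and leaves a remainder $f_i-A_if_i$ of size $t^r$. This remainder satisfies a source condition with respect to $A_i$, an operator that we can also estimate almost without bias. Step 4 exploits this in a second ridge regression, pooled over tasks, with parameter $u$. Up to logarithms its error is

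$$t^ru^{\bar r}+\frac1u\sqrt{\frac{t^{-1-p}}{nN}}.$$

The second term uses only $\operatorname{tr}A_i\lesssim t^{-p}$, a bound that survives averaging over unrelated tasks. Optimizing $u$ gives (1).

**Lower bound.** To match this, we hide a direction in about $t^{-p}/u$ dimensions, while each task occupies only about $t^{-p}$ of them. The inputs come from chains of Gaussian increments $y_l=g_{l+1}-g_l$, observed up to sign. The increments of a chain sum to zero. If both ends are shifted by the same multiple of a vector $\vartheta$, the chain spans $\vartheta$, which supplies the source condition. If the ends are shifted in opposite directions, the chain is only a reweighted Gaussian chain. The two operations have the same law as soon as one increment is unobserved, so we can cancel the first by subtracting the second.

## 6 Conclusion

For nondegenerate tasks, $N_0$ marks the point at which the rate of learning a nonlinear representation departs from that of pooled regression. The error nevertheless tends to zero as tasks are added, at the rate (1). For degenerate tasks and $s\asymp\log N$, saturation is unavoidable.

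Our results leave open the exact exponent past $N_0$ for fixed $s\ge2$ without Assumption 5, and the exact logarithmic factors. Particular kernels may also admit faster rates than the worst case.

# Appendix

Appendix A proves the main results. It uses the lemmas of Appendix B and the standard inequalities of Appendix C.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

Write $v=Lt^{-1-p}/n$.

#### Few tasks

Let $\tilde C=\frac1N\sum_if_i\otimes\tilde f_i$, whose range lies in $\mathcal H_s$. By Lemma 1, $\mathbb E\|\tilde C-C_N\|\le Cn^{-r/4}$. If $n\ge(C/(\gamma\eta))^{4/r}$, the $s$-th singular value of $\tilde C$ is therefore at least $\gamma/2$ with probability $1-\eta/2$. Next,

$$\hat C-\tilde C=\frac1N\sum_i(\hat b_i-\mathbb E\hat b_i)\otimes\tilde f_i+\frac1N\sum_i(\mathbb E\hat b_i-f_i)\otimes\tilde f_i.$$

The first sum has independent centered terms. Lemmas 1–3 give $\mathbb E\|\hat C-\tilde C\|\le C(\sqrt{v/N}+t^r)$. By Markov's inequality and Lemma 4, with probability $1-\eta$ the estimator of Step 3 satisfies

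$$\|\hat P_\perp P\|\le\frac{C}{\gamma\eta}L^{2/\alpha}\big((nN)^{-\frac r{2r+1+p}}+n^{-\frac r\alpha}\big).\tag{4}$$

This holds over $\mathcal P$ for every $N$, with $C$ independent of $s$ and $\gamma$. For $N\le N_0$ the first term dominates, as required.

#### Many tasks

Now $N>N_0$, so $t=t_*$ and $u\le1$. Constants may depend on $s,\gamma,\eta$. Except for $n_0$, they do not depend on $\delta_0\le\rho/2$, which is chosen last. Norms of $\Theta$, $\Omega$ and their increments are Hilbert–Schmidt norms.

**Initialization.** Lemmas 1 and 4 give $\mathbb E\|(I-VV^*)P\|\le Cn^{-r/4}$. For $n\ge n_0$, with probability $1-\eta/2$ we thus have

$$\mathcal H_s=\operatorname{ran}(V+\Theta_\star),\qquad V^*\Theta_\star=0,\qquad\|\Theta_\star\|\le\delta_0 .$$

Condition on such a $V$. Put $w_i=V^*f_i$, so that $f_i=(V+\Theta_\star)w_i$, and put $\pi_i=\mathbb P(\chi_i=1)$.

For $i\in\mathcal I$ and unit $w$, we have $\|\Sigma_i^{1/2}Vw\|\ge\sqrt\gamma-\delta_0$. Also $\mathbb E\|\hat\Sigma-\Sigma_i\|_{HS}^2\le C/n$. For small $\delta_0$ and large $n_0$, it follows that

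$$\pi_i\ge\tfrac12\ \ (i\in\mathcal I),\qquad\frac1N\sum_{i\in\mathcal I}w_iw_i^\top\succeq\gamma V^*PV\succeq\frac\gamma2I.\tag{5}$$

Block $k$ of $\Omega(\Theta)$ is $\rho^{-k}\Theta^{\otimes(k+1)}$ with its indices permuted. Hence $\Omega_\star:=\Omega(\Theta_\star)$ has norm at most $2\delta_0$. On the ball of radius $\delta_0$,

$$\|\Omega_+(\Theta)-\Omega_+(\Theta')\|\le\sum_{k\ge1}(k+1)(\delta_0/\rho)^k\|\Theta-\Theta'\|\le\frac{6\delta_0}\rho\|\Theta-\Theta'\|.\tag{6}$$

**Unbiasedness at the truth.** Both $\chi_i$ and $Q_i$ depend only on the inputs. On $\{\chi_i=1\}$ we have $Q_i^*V=I$ and

$$\mathbb E[\beta_i\mid\text{inputs}]=Q_i^*f_i=(I+Q_i^*\Theta_\star)w_i.$$

Therefore

$$\mathbb E[F_i(\Omega_\star)\mid\text{inputs}]=V(I+Q_i^*\Theta_\star)w_i+(I-VQ_i^*)\Theta_\star w_i=f_i .$$

Let bars denote expectation given $\chi_i=1$, and omit tasks with $\pi_i=0$ from all sums. We have shown that $\bar F_i(\Omega_\star)=f_i$.

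**The population objective.** With $q_i$ as in Lemma 3, define

$$\mathcal L(\Omega)=\frac1N\sum_i\pi_i^2\,q_i(\bar F_i(\Omega)).$$

This is the expectation of $\hat{\mathcal L}(\Omega)$ after replacing $(\hat A_i,\hat b_i)$ by $(A_i,A_if_i)$.

Let $V^*\Delta=0$ and $z_i=\bar F_i(\Omega_\star+\Delta)-f_i$. Then

$$(I-VV^*)z_i=\Delta\bar\psi_i=\Delta_0\bar\beta_i+\Delta_+\bar\psi_{i,+},\qquad\|\bar\beta_i-w_i\|\le C\delta_0.$$

Hence $\|z_i\|^2\ge\frac12\|\Delta_0w_i\|^2-C\delta_0^2\|\Delta_0\|^2-C\|\Delta_+\|^2$. By (5), for small $\delta_0$,

$$\frac1N\sum_i\pi_i^2\|z_i\|^2\ge\frac1{4N}\sum_{i\in\mathcal I}\|z_i\|^2\ge c\|\Delta_0\|^2-C\|\Delta_+\|^2.$$

The left side is nonnegative, so the inequality persists if the right side is multiplied by any number in $(0,1)$. Choosing this number small and applying Lemma 3,

$$\mathcal L(\Omega_\star+\Delta)-\mathcal L(\Omega_\star)\ge u\Big(c\|\Delta_0\|^2-\tfrac14\|\Delta_+\|^2-2R^2t^{2r}u^{2\bar r}\Big).\tag{7}$$

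**Uniform deviations.** Drop the index $i$, and put $J=I-VQ^*$ and $S=J^*(\hat A+u)J'-uI$. Then $\|S\|_{HS}\le C(1+\|\hat A\|_{HS})$. A task contributes to $N(\hat{\mathcal L}(\Omega_\star+\Delta)-\hat{\mathcal L}(\Omega_\star))$ the amount $\chi\chi'$ times

$$\begin{aligned}&\langle J\Delta\psi,(\hat A+u)F'(\Omega_\star)-(1+u)\hat b\rangle+\langle J'\Delta\psi',(\hat A^*+u)F(\Omega_\star)-(1+u)\hat b\rangle\\&\qquad+u\langle\Delta\psi,\Delta\psi'\rangle+\langle\Delta\psi,S\Delta\psi'\rangle.\end{aligned}$$

The contribution is an inner product $\langle Z_i,(\Delta,\Delta^*\Delta,\Delta\otimes\Delta)\rangle$ in a direct sum of Hilbert spaces, where $Z_i$ does not depend on $\Delta$. Its last two components are $\chi\chi'u\,\psi\otimes\psi'$ and, up to a permutation of indices, $\chi\chi'S\otimes\psi\otimes\psi'$.

Each $Z_i$ is an affine function of $(\hat A_i,\hat b_i)\in HS\times\mathcal H$. The coefficients of this function are bounded by $C$ and independent of $(\hat A_i,\hat b_i)$. By Lemma 2 and $\|A_i\|^2_{HS}\le\operatorname{tr}A_i$, we have $\mathbb E\|Z_i\|^2\le C(t^{-p}+v)$. Replacing $(\hat A_i,\hat b_i)$ by $(A_i,A_if_i)$ changes $\mathbb EZ_i$ by at most $C/(nN)$.

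Put $\sigma^2=(t^{-p}+v)/N$. The $Z_i$ are independent, so Chebyshev's inequality for their average gives, with probability $1-\eta/2$ and for all $\Delta$ at once,

$$\big|(\hat{\mathcal L}-\mathcal L)(\Omega_\star+\Delta)-(\hat{\mathcal L}-\mathcal L)(\Omega_\star)\big|\le C\sigma(\|\Delta\|+\|\Delta\|^2).\tag{8}$$

**Contraction.** Put $\zeta=t^ru^{\bar r}+\sigma/u$. We show that the loss is at most $C\zeta$. Since the loss is at most one, we may assume that $\sigma/u$ is below a small constant.

Let $\Phi_j$ be the objective in (3) and $D_j=\Omega_+(\Theta_\star)-\Omega_+(\Theta_j)$. We have

$$\|\Delta_++D_j\|^2-\|D_j\|^2\ge\tfrac12\|\Delta_+\|^2-2\|D_j\|^2.$$

Together with (7), (8) and Young's inequality, this gives

$$\Phi_j(\Omega_\star+\Delta)-\Phi_j(\Omega_\star)\ge u\big(c\|\Delta\|^2-C\zeta^2-2\|D_j\|^2\big).$$

So the continuous quadratic function $\Phi_j$ is strongly convex, and its unique minimizer has $\|\Delta\|\le C(\zeta+\|D_j\|)$. Projection onto a ball containing $\Theta_\star$ does not increase the error. By (6), for $\delta_0$ small enough,

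$$\|\Theta_{j+1}-\Theta_\star\|\le C\zeta+\tfrac12\|\Theta_j-\Theta_\star\|.$$

Since $2^{-2L}\le1/(nN)\le\sigma$, the final iterate $\hat\Theta$ is within $C\zeta$ of $\Theta_\star$. A unit vector $(V+\Theta_\star)w$ has $\|w\|\le1$, so the loss is at most $\|\hat\Theta-\Theta_\star\|\le C\zeta$.

Finally, $t\ge n^{-1/\alpha}$ and $nt\le nt^\alpha\le C_0L^2$. Therefore

$$\sigma^2\le CL^2\frac{t^{-1-p}}{nN}\le CL^2n^{-2r/\alpha}\frac{N_0}N=CL^2n^{-2r/\alpha}u^{2\bar r+2}.$$

Thus $\zeta\le CL^{2/\alpha}n^{-r/\alpha}u^{\bar r}=CL^{2/\alpha}\varepsilon_{n,N}$. ∎

### A.2 Proof of Theorem 2

We use the instances of Lemma 5. It remains to choose the vector $h$ and the extra input points of the last group of tasks. Below, $c_1$ is a sufficiently small constant.

#### The first branch

Let $m=\lceil64(nN)^{p/(2r+1+p)}\rceil$ and $\lambda=(4sm)^{-1/p}$. For orthonormal $e'_1,\dots,e'_m$, put mass $1/(2m)$ on each $\sqrt{2m\lambda}\,e_j'$. For $\theta\in\{\pm1\}^m$, let

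$$h_\theta=c_1\lambda^rm^{-1/2}\sum_j\theta_je_j'.$$

Conditions (i)–(iii) of Lemma 5 hold with $D=m$. The Kullback–Leibler (KL) divergence between any two data distributions is at most $8c_1^2nN\lambda^{2r+1}\le m/64$. Hamming distance at least $m/4$ implies $\|h_\theta-h_{\theta'}\|\ge c_1\lambda^r$. By Fact 3 and Lemma 5,

$$\mathcal R(\mathcal P^+)\ge c_1\lambda^r/2\ge cs^{-1/p}(nN)^{-r/(2r+1+p)}.$$

#### The second branch

Let $N\ge N_0$. With $C_1$ a large absolute constant, set

$$k=\lceil C_1L\rceil,\quad K=k(k+1),\quad m=\lceil n^{p/\alpha}\rceil,\quad d=\big\lceil64k^2(N/N_0)^{1/(2\bar r+2)}\big\rceil,$$

$$\pi=(4smK^2)^{-\alpha/p},\qquad t=\frac{\pi^{1/\alpha}}{49k^2},\qquad\delta=c_1k^{-6}t^rd^{-\bar r}.$$

Then $n\pi\le1/4$, $mK\pi\le1/2$, $t\le n^{-1/\alpha}$ and $\delta\ge c(sL)^{-C}\varepsilon_{n,N}$. We prove that $\mathcal R(\mathcal P^+)\ge\delta/2$.

**Chains.** Fix a unit vector $\vartheta\in\mathbb R^{1+d}$. Given $g_1,\dots,g_k\in\mathbb R^{1+d}$ and real numbers $\omega,\omega'$, form

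$$y_0=g_1+\frac\omega k\vartheta,\qquad y_l=g_{l+1}-g_l\ \ (0<l<k),\qquad y_k=-g_k+\frac{\omega'}k\vartheta .$$

Let $\nu_{\omega,\omega'}$ be the law of $(y_0,\dots,y_k)$ for independent standard Gaussian $g_l$. Put

$$\nu_0=\nu_{0,0},\qquad\nu_+=\tfrac12(\nu_{1,1}+\nu_{-1,-1}),\qquad\nu_-=\tfrac12(\nu_{1,-1}+\nu_{-1,1}).$$

The law $\nu_0$ does not depend on $\vartheta$. We use two observations.

First, *for each $j$, the unordered pairs $(\{y_l,-y_l\})_{l\ne j}$ have the same law under $\nu_+$ and $\nu_-$.* Indeed, the $y_l$ with $l<j$ involve only $g_1,\dots,g_j$, and those with $l>j$ involve only $g_{j+1},\dots,g_k$. Negating the latter Gaussians and $\omega'$ negates every $y_l$ with $l>j$. So $\nu_{\omega,\omega'}$ and $\nu_{\omega,-\omega'}$ give these pairs the same law.

Second, $\nu_{\omega,-\omega}$ arises from $\nu_0$ by adding $\omega\vartheta/k$ to every $g_l$. Hence

$$\ell:=\frac{d\nu_-}{d\nu_0}=e^{-1/(2k)}\cosh\Big(\frac1k\sum_l\langle g_l,\vartheta\rangle\Big).$$

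Under $\nu_-$, the argument of $\cosh$ is a mixture of the laws $\mathcal N(\pm1/k,1/k)$. If $\ell>2$, its absolute value exceeds $1.3$. So, for $k\ge4$,

$$\kappa:=\int(\ell-2)_+\,d\nu_0\le\nu_-(\ell>2)\le2e^{-k/2}.$$

Define the probability measure

$$\nu^\vartheta=\frac12\nu_++\frac{(2-\ell)_+}{2(1+\kappa)}\,\nu_0 .$$

It differs from $\nu_0+\frac12(\nu_+-\nu_-)$ by a signed measure of total variation norm at most $\kappa$. By the first observation,

$$\text{for each }j,\text{ the laws of }(\{\pm y_l\})_{l\ne j}\text{ under }\nu^\vartheta\text{ and }\nu_0\text{ are within }\kappa\text{ in total variation.}\tag{9}$$

With probability $1/2$, a chain from $\nu^\vartheta$ has $\omega=\omega'=\pm1$. We call it *open*, and it satisfies $\sum_ly_l=2\omega\vartheta/k$. Otherwise $\omega=\omega'=0$. The underlying $(g_1,\dots,g_k)$ has density at most $2$ with respect to the standard Gaussian law.

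**The random instance.** Use $m$ orthogonal copies of $\mathbb R^{1+d}$, called blocks. The parameter is $\theta=(\theta_1,\dots,\theta_m)$, with $\theta_b\in\{\pm d^{-1/2}\}^d$. Let

$$\vartheta_b=\frac{(1,\theta_b)}{\sqrt2},\qquad a=\begin{cases}d^{-1/2},&r\le1/2,\\1,&r>1/2,\end{cases}\qquad\Lambda_a=\operatorname{diag}(a,d^{-1/2}I_d),$$

$$h_\theta=\delta\sqrt{2d/m}\ \bigoplus_b\Lambda_a\vartheta_b=\frac\delta{\sqrt m}\bigoplus_b(a\sqrt d,\theta_b).$$

For each task in the last group and each block $b$, draw $k$ chains from $\nu^{\vartheta_b}$, all independently. For each of the resulting $K$ vectors $y$ in a block, put mass $\pi/2$ on each of the points $\pm\sqrt{t/\pi}\,\Lambda_ay$.

**Admissibility.** Fix a task and a block, and write $\vartheta=\vartheta_b$. Arrange its $k^2$ vectors $g$ as the columns of a matrix with first row $\xi^\top$ and lower part $G\in\mathbb R^{d\times k^2}$. Call the block *good* if it has an open chain, $\|\xi\|\le2k$, and all singular values of $G$ lie in $[\sqrt d/2,2\sqrt d]$. Since $\sqrt d\ge8k$, Fact 2 and the density bound show that a block fails to be good with probability at most $2^{-k}+3\cdot2^ke^{-k^2/2}$.

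Suppose all blocks are good. Then $\|\Lambda_1g\|\le3k$, and hence $\|\Lambda_ay\|\le7k$. This gives condition (i) of Lemma 5. The extra covariance $\Sigma'$ is block diagonal, with rank at most $D=mK$ and norm at most $K\pi^{1/\alpha}\le(4sD)^{-1/p}$. This is condition (ii).

For (iii), we bound the smallest nonzero eigenvalue of $\Sigma'$. Within a block, any unit vector in the span of the $\Lambda_1y$ has the form

$$z=x_0\sqrt2\,\Lambda_1\vartheta+\sum_jx_j\Lambda_1g_j=\big(x_0+\xi^\top x,\ (x_0\theta_b+Gx)/\sqrt d\big).$$

Its two components give $|x_0|\le1+2k\|x\|$ and $\|x\|/2\le1+|x_0|/\sqrt d$. Thus $|x_0|\le10k$ and $\|x\|\le5$, so that $\|x\|_1\le5k$.

An open chain expresses $\vartheta$ through the $y$'s with coefficients of $\ell_1$-norm at most $k^2$. In each chain, $g_j=y_0+\dots+y_{j-1}-\omega\vartheta/k$, which then expresses $g_j$ with $\ell_1$-norm at most $2k$. So $z$ is a combination of the $\Lambda_1y$ with coefficients of norm at most $25k^3$.

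The matrix with columns $\Lambda_1y$ therefore has all nonzero singular values at least $1/(25k^3)$. Multiplying it on the left by $\operatorname{diag}(a,I_d)$ preserves its null space and loses at most a factor $a$. Hence the nonzero eigenvalues of $\Sigma'$ are at least $ta^2/(625k^6)$.

Every block has an open chain, so $h_\theta\in\operatorname{ran}\Sigma'$. Since $\|h_\theta\|\le\sqrt2\,\delta a\sqrt d$ and $a^{1-2r}\sqrt d=d^{\bar r}$,

$$\|\Sigma'^{-r}h_\theta\|\le625\sqrt2\,k^6\,\delta\,t^{-r}d^{\bar r}=625\sqrt2\,c_1\le\tfrac12 .$$

So the instance belongs to $\mathcal P^+$ whenever all blocks of all tasks are good.

**The inputs do not reveal $\theta$.** Let $\mathbb P_\theta$ be the law of all the data, averaged over the chains. To define it when some block is not good, clip label means to $[-2^{-1/2},2^{-1/2}]$, and extend estimators arbitrarily to inputs outside the unit ball. Clipping has no effect when all blocks are good. Define $\mathbb Q_\theta$ in the same way, with the same $h_\theta$, but with all chains drawn from $\nu_0$.

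Generate each input by first drawing the index of its support point, independently of the chains, and then an independent sign. A given chain has all its $k+1$ indices drawn with probability at most $(n\pi)^{k+1}\le4^{-k}$. Given indices for which this happens to no chain, (9) applies independently to each chain. In both models the labels are generated from the inputs by the same rule. Therefore

$$\mathrm{TV}(\mathbb P_\theta,\mathbb Q_\theta)\le Nmk\,(4^{-k}+\kappa).$$

Since $m\le n$, we can choose $C_1$ so that this bound and the probability that some block is not good sum to at most $1/4$.

**Testing.** Under $\mathbb Q_\theta$, the law of the inputs does not depend on $\theta$. The difference $h_\theta-h_{\theta'}$ has norm at most $2\delta$ and vanishes on the first coordinate of each block. Under $\nu_0$, every $y_l$ has second moment at most $2I$. So each input satisfies $\mathbb E\langle h_\theta-h_{\theta'},X\rangle^2\le8Kt\delta^2/d$. The chain rule and Lemma 5 give

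$$\mathrm{KL}(\mathbb Q_\theta,\mathbb Q_{\theta'})\le\frac{16KnNt\delta^2}d\le16c_1^2\,nNt^{2r+1}d^{-2\bar r-1}\le16c_1^2\,m\frac N{N_0}d^{-2\bar r-1}\le\frac{md}{64}.$$

Hamming distance at least $md/4$ implies $\|h_\theta-h_{\theta'}\|\ge\delta$. Suppose an estimator had loss below $\delta/2$ with probability $3/4$ throughout $\mathcal P^+$. It would identify $\theta$ within the packing of Fact 3 with probability at least $1/2$ under each $\mathbb Q_\theta$. This contradicts Fact 3. ∎

### A.3 Proof of Theorem 3

**Part (a).** Keep $\tau$, $c_*$, the label model and the groups $j<s$ of Lemma 5. Add a unit vector $e_0$ orthogonal to $e_1,\dots,e_s$, and set

$$\lambda=\frac\tau2(n^sN)^{-\frac1{2r+1+\alpha(s-1)}},\qquad\pi=\lambda^\alpha,\qquad\delta=\frac{\lambda^r}{4s^3}.$$

For $\omega=\pm1$, the shared subspace is $\operatorname{span}\{e_1,\dots,e_{s-1},c_*e_s+\omega\delta e_0\}$. These two subspaces are at distance at least $2\delta$.

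For each task in the last group, draw independent uniform signs $b_1,\dots,b_{s-1}$, and let

$$a_l=e_{l-1}-b_le_l\ \ (l<s),\qquad a_s=e_{s-1},\qquad h=\omega\delta\sum_{l=0}^{s-1}b_1\cdots b_l\,e_l .$$

The task has regression function $c_*e_s+h$. Its inputs have mass $1/(2s)$ at $\sqrt{2s\tau}\,e_s$, mass $\pi\le1/(4s)$ at each $\sqrt{\lambda/(2\pi)}\,a_l$, and the remaining mass at $0$. We check the assumptions.

- Each of $e_0,\dots,e_{s-1}$ is a signed sum of at most $s$ distinct $a_l$. On their span, the covariance thus has eigenvalues in $[\lambda/(2s^2),2\lambda]$. Since $2\lambda\le\tau$ and $\|h\|=\delta\sqrt s$, Assumptions 2 and 4 hold.
- Assumption 3 follows from (10) below.
- Write $z\in\mathcal H_s$ as $z_1+z_2$, with $z_1\in\operatorname{span}\{e_1,\dots,e_{s-1}\}$ and $z_2$ orthogonal to that span. A task in the last group has $\langle f_i,z\rangle^2\ge c_*^2\|z_2\|^2/2-s\delta^2\|z_1\|^2$, and $s\delta^2\le c_*^2/2$. Summing over $\lfloor N/s\rfloor$ tasks of each group gives $C_N\succeq\frac{c_*^2}{4s}P\succeq\gamma_sP$.

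Now $\langle h,a_l\rangle=0$ for $l<s$, and $\langle h,a_s\rangle=\omega\delta\,b_1\cdots b_{s-1}$. Condition on the indices of the sampled points, and let $n_l$ count the draws of point $l$ in a given task. If $n_s=0$, its data do not involve $\omega$. If $n_l=0$ for some $l<s$, the unobserved sign $b_l$ masks $\omega$. In the remaining case, the KL divergence is at most $4n_s\delta^2\lambda/\pi$, even when all signs are revealed.

Since $\mathbb E[n_s\mathbf 1\{\min_ln_l\ge1\}]\le\mathbb E\prod_ln_l\le(n\pi)^s$, the total divergence is at most

$$\frac{4N(n\pi)^s\delta^2\lambda}{\pi}=\frac{Nn^s\lambda^{2r+1+\alpha(s-1)}}{4s^6}\le\frac1{256}.$$

By Pinsker's inequality, no test for $\omega$ has both error probabilities at most $1/4$. Hence $\mathcal R(\mathcal P)\ge\delta$.

**Part (b).** Apply (4) with $\eta=1/4$. If $n<(C/\gamma)^{4/r}$, the claimed bound exceeds one for suitable constants.

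**The last assertion.** If $s\ge\log N$, then, since $2r+1\ge\alpha$,

$$(n^sN)^{-\frac r{2r+1+\alpha(s-1)}}\ge(n^sN)^{-\frac r{\alpha s}}\ge(en)^{-r/\alpha}.$$

Also $s\le1/\gamma$ and $\varepsilon_{n,N}\ge(nN)^{-r/(2r+1+p)}$. Combine (a), (b) and Theorem 2. ∎

### A.4 Proof of Corollary 1

We use Theorem 1 of Meunier et al. (2023). For $x\ge2.6$ and ridge parameter $12\max\{\log s,x\}/n\le1$, it bounds the target error by $C(\sqrt{s/n}+\|\hat P_\perp P\|)$. The bound holds with probability $1-3e^{-x}$ given the source data, and $C$ depends only on $x$ and $R$.

Substitution in (1) shows that $\varepsilon_{n,N}=n^{-1/2}$ at $N=n^{a_*}$. The first branch applies if $r\ge\alpha/2$, and the second otherwise. On both branches, $\log\varepsilon_{n,N}$ decreases in $\log N$ with slope of magnitude at least $\bar r/(2\bar r+2)$. A polylogarithmic factor in $N$ therefore absorbs the logarithms in Theorems 1 and 2. ∎

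## B Auxiliary Results

In Lemmas 1–3, constants depend only on $(p,\alpha,r,R)$. We drop the task index in their proofs. Note that $\|f_i\|\le R$.

**Lemma 1.** $\mathbb E\|\tilde f_i-f_i\|^2\le Cn^{-r/2}$.

*Proof.* Let $\lambda=n^{-1/4}$ and $f_\lambda=(\Sigma+\lambda)^{-1}\Sigma f$, so that $\|f_\lambda-f\|\le R\lambda^r$. We have

$$\tilde f-f_\lambda=(\hat\Sigma+\lambda)^{-1}\big[\hat c-(\hat\Sigma+\lambda)f_\lambda\big].$$

The bracket is a centered average of independent bounded vectors. Thus $\mathbb E\|\tilde f-f_\lambda\|^2\le C/(n\lambda^2)$. ∎

**Lemma 2.** *For $C_0$ large enough, $\operatorname{tr}A_i\le Ct^{-p}$ and*

$$\|\mathbb E\hat A_i-A_i\|_{HS}+\|\mathbb E\hat b_i-A_if_i\|\le\frac C{nN},\qquad\mathbb E\|\hat A_i-A_i\|_{HS}^2+\mathbb E\|\hat b_i-A_if_i\|^2\le\frac{CL}{nt^{1+p}}.$$

*Proof.* The case $t=1$ is immediate. Let $t<1$, so that $nt^\alpha\ge C_0L^2$, and write $\Sigma_t=\Sigma+t$. The trace bound follows by summing $\min\{1,\lambda_j/t\}$, using Assumption 2 if $p<1$ and $\operatorname{tr}\Sigma\le1$ if $p=1$. Since $(\lambda+t)^{-1}\le\lambda^{\alpha-1}t^{-\alpha}$, Assumption 3 gives $\|\Sigma_t^{-1/2}\phi(X)\|^2\le U:=Rt^{-\alpha}$ almost surely.

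The centered operators $(\Sigma_t^{-1/2}\phi(X))^{\otimes2}-A$ have norm at most $U$. Their second moment is at most $U(A+e\otimes e)$ for any unit vector $e$. By Fact 1, outside an event of probability $Ct^{-p}e^{-cC_0L^2}$, we have $\frac34\Sigma_t\preceq M^{-1}\preceq\frac54\Sigma_t$. Condition on such an $M$. Then $W=\Sigma_t^{1/2}M\Sigma_t^{1/2}$ satisfies $\|I-W\|\le1/3$.

We treat both recursions together, with response $y=Y$ or $y=\phi(X)$, and use Hilbert–Schmidt norms. The target $z_\star=\Sigma_t^{-1}\mathbb E[\phi(X)\otimes y]$ equals $Af$ or $A$. Put $E_j=\Sigma_t^{1/2}(z_j-z_\star)$, so that $\|E_0\|\le1$. By (2),

$$E_j=(I-W)E_{j-1}+W(\xi_j-\Xi_jE_{j-1}),$$

where

$$\xi_j=\Sigma_t^{-1/2}\big(\hat c_j-(\hat\Sigma_j+t)z_\star\big),\qquad\Xi_j=\Sigma_t^{-1/2}(\hat\Sigma_j-\Sigma)\Sigma_t^{-1/2}.$$

Both are centered and independent of $E_{j-1}$. The residual $y-z_\star^*\phi(X)$ has norm at most $1+R$. With batch size $b\ge cn/L$,

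$$\mathbb E\|\xi_j\|^2\le\frac{(1+R)^2\operatorname{tr}A}b,\qquad\mathbb E\|\Xi_jE_{j-1}\|^2\le\frac Ub\,\mathbb E\|E_{j-1}\|^2.$$

For large $C_0$, it follows that

$$\|\mathbb EE_T\|\le3^{-T},\qquad\mathbb E\|E_j\|^2\le\tfrac12\mathbb E\|E_{j-1}\|^2+CLt^{-p}/n .$$

Now $\|z_T-z_\star\|^2\le\|E_T\|^2/t$, likewise for the means, and $2^{-T}/t\le(nN)^{-2}$. This proves both bounds given $M$.

For every $M$, recursion (2) gives $\|z_T\|\le(4/t)^T\le e^{CL^2}$, with $C$ independent of $C_0$. For large $C_0$, the exceptional event thus contributes at most $(nN)^{-2}$ to either bound. ∎

**Lemma 3.** *We have $\|f_i-A_if_i\|\le Rt^r$. For $u\in(0,1]$, let*

$$q_i(F)=\langle F,(A_i+u)F\rangle-2(1+u)\langle F,A_if_i\rangle.$$

*Then for every $z\in\mathcal H$,*

$$q_i(f_i+z)-q_i(f_i)\ge\tfrac u2\|z\|^2-2R^2t^{2r}u^{2\bar r+1}.$$

*Proof.* We have $f-Af=t^rA^rg'$ with $\|g'\|\le R$. Indeed, take $g'=(I-A)^{1-r}g$ if $t<1$, and $g'=(I-A)g$ if $t=1$. This proves the first claim.

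For $x\in[0,1]$, $x^{2r}\le(x+u)^{2\bar r}\le u^{2\bar r-1}(x+u)$. Hence, with $B=\|(A+u)^{1/2}z\|$,

$$q(f+z)-q(f)=B^2+2u\langle z,f-Af\rangle\ge B^2-2Rt^ru^{\bar r+1/2}B\ge\tfrac12B^2-2R^2t^{2r}u^{2\bar r+1}.$$

Finally, $B^2\ge u\|z\|^2$. ∎

**Lemma 4 (Wedin-type bound).** *Let $B$ have range $\mathcal H_s$ and $s$-th singular value at least $g>0$. If $\hat P$ projects onto the top $s$ left singular vectors of a compact operator $\hat B$, then $\|\hat P_\perp P\|\le2\|\hat B-B\|/g$.*

*Proof.* We have $g\|\hat P_\perp P\|\le\|\hat P_\perp B\|\le\|\hat P_\perp\hat B\|+\|\hat B-B\|$. The term $\|\hat P_\perp\hat B\|$ is the $(s+1)$-th singular value of $\hat B$, which is at most $\|\hat B-B\|$. ∎

The last lemma describes the instances used for the lower bounds. Work with the linear kernel, let $e_1,\dots,e_s$ be orthonormal, and put $\tau=(4s)^{-1/p}$ and $c_*=\tau^r/2$. Divide the tasks into $s$ groups of size at least $\lfloor N/s\rfloor$. Every task puts mass $1/(2s)$ on each point $\sqrt{2s\tau}\,e_j$.

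Tasks in group $j<s$ have $f_i=c_*e_j$. Tasks in group $s$ have $f_i=c_*e_s+h$. They also have finitely many task-specific *extra points*, of total mass at most $1/2$, which contribute $\Sigma_i'$ to the covariance. The vector $h$ and the extra points are orthogonal to $e_1,\dots,e_s$. All remaining mass is at $0$. Labels are $\pm1$ with mean $\langle f_i,x\rangle$.

**Lemma 5.** *Suppose that, for each task in group $s$:*

*(i) the extra points are listed as points $x$, or pairs $\pm x$, each with a mass $\pi$ such that $\pi\|x\|^2\le\pi^{1/\alpha}$;*

*(ii) $\operatorname{rank}\Sigma_i'\le D$ and $\|\Sigma_i'\|\le(4sD)^{-1/p}$ for some $D\ge1$;*

*(iii) $h\in\operatorname{ran}\Sigma_i'$ and $\|\Sigma_i'^{-r}h\|\le1/2$.*

*Then $\|h\|\le c_*$, and the instance lies in $\mathcal P^+$ for $R\ge1$ and $\gamma\le\gamma_s$. The subspaces associated with any $h,h'$ of norm at most $c_*$ are at distance at least $\|h-h'\|$. All label means lie in $[-2^{-1/2},2^{-1/2}]$, and two labels with means $a,b$ in this interval have KL divergence at most $2(a-b)^2$.*

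*Proof.* Conditions (ii) and (iii) give $\|h\|\le c_*$, so $\|f_i\|\le2^{-1/2}$. The points $\sqrt{2s\tau}\,e_j$ also satisfy the inequality in (i), which implies $\|x\|\le1$.

From $\Sigma_i\succeq\pi\,x\otimes x$ we get $\langle x,\Sigma_i^{-1}x\rangle\le1/\pi$. Hölder's inequality then gives

$$\langle x,\Sigma_i^{\alpha-1}x\rangle\le\|x\|^{2\alpha}\pi^{\alpha-1}\le1,\tag{10}$$

which is Assumption 3.

The first $s$ eigenvalues of $\Sigma_i$ equal $\tau$. The next $D$ are at most $(s+D)^{-1/p}$, and the rest vanish. This is Assumption 2. Assumption 4 follows from (iii) and $c_*\tau^{-r}=1/2$. Assumptions 1 and 5 follow from $C_N\succeq\frac{c_*^2}{2s}P$ and $P\Sigma_iP\succeq\frac\tau2P$.

The sine of the angle between $c_*e_s+h$ and $c_*e_s+h'$ is at least $c_*\|h-h'\|/(2c_*^2)\ge\|h-h'\|$. The KL divergence of the labels is at most their $\chi^2$ divergence, which is $(a-b)^2/(1-b^2)$. ∎

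## C Concentration and Testing Inequalities

**Fact 1** (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for the passage to Hilbert spaces). Let $X_j$ be finitely many independent, centered, self-adjoint Hilbert–Schmidt operators. Suppose $\|X_j\|\le U$ and $\sum_j\mathbb EX_j^2\preceq B$, with $B$ of trace class. For $x\ge\|B\|^{1/2}+U/3$,

$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|>x\Big)\le8\,\frac{\operatorname{tr}B}{\|B\|}\exp\Big(-\frac{x^2/2}{\|B\|+Ux/3}\Big).$$

**Fact 2** (Davidson and Szarek, 2001). Let $G$ be a $d\times q$ standard Gaussian matrix with $q\le d$. With probability at least $1-2e^{-x^2/2}$, all its singular values are within $\sqrt q+x$ of $\sqrt d$. A standard Gaussian vector in $\mathbb R^q$ has norm above $\sqrt q+x$ with probability at most $e^{-x^2/2}$.

**Fact 3** (Varshamov–Gilbert and Fano; see Massart, 2007). The cube $\{\pm1\}^D$ contains at least $e^{D/8}$ points with pairwise Hamming distances at least $D/4$. Let $D\ge64$, and suppose that distributions indexed by these points have pairwise KL divergences at most $D/64$. Then every test among them has average error probability at least

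$$1-\frac{D/64+\log2}{D/8}\ge\frac34 .$$
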